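# A Short Proof of the Optimality of Block Coordinate Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate gradient coding protects each of the $L$ coordinates of a gradient against its own number of stragglers among $N$ workers. The main theorem of Wang, Cui, Li, Zou, and Xiong states that optimizing these $L$ coding parameters is equivalent to optimizing $N$ block sizes, both for the expected overall runtime and for the completion probability. This paper gives a shorter, self-contained proof. First, we write the runtime as a maximum over pairs of indices and evaluate it in two orders. This yields the equivalence without a preliminary monotonicity lemma, an exchange argument, or an induction. Then, we obtain the block formula for the completion probability from a single multinomial distribution. Finally, we strengthen the theorem by showing that, under nondegeneracy conditions that cannot be dropped, every optimal coordinate scheme is a block scheme.

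## I. Introduction

In distributed learning, a few slow workers, called *stragglers*, can delay every gradient step. Gradient coding [3] adds redundant computation so that the master need not wait for all workers. Hierarchical coded computation [4] also uses the work that stragglers do finish, by giving later subtasks more protection. Wang *et al.* [1], [2] assign a separate redundancy to each coordinate of a general gradient. Their main theorem reduces the choice of $L$ redundancies to the choice of $N$ block sizes. It is stated for the expected overall runtime in [1, Theorem 1] and [2, Theorem 1], and for the completion probability in [2, Theorem 6]. Their algorithms and approximate solutions all start from this reduction. Later works such as [5], [6] study different protocols, and we know of no proof of the reduction outside [1], [2].

The proof in [2] has four parts. Appendix A there studies the monotonicity of an optimal solution by perturbing it and checking three ranges of coordinates. Appendix B evaluates the runtime of a monotone vector through a change of variables. Appendix H repeats the perturbation argument for completion events. Appendix I takes a formula with $L+1$ summation indices from [4] and reduces it to one with $N$ indices by regrouping nested multinomial sums. Note that the strict inequalities in Appendices A and H rely on a subset of $\{T_1=\cdots=T_N\}$ having positive Lebesgue measure, which fails for $N\ge2$. The weak inequality in Appendix A is unaffected and, when iterated, gives one monotone optimal solution.

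This paper makes the following contributions.

- We replace the perturbation arguments and the change of variables by one three-step calculation (Lemma 1), valid for every realization of the worker speeds. It gives [2, Theorem 1] at once (Theorem 1).
- We derive [2, Theorem 6] from the same calculation (Theorem 3). The formula with $L+1$ indices is never needed.
- We prove the stronger statement that *all* optimal solutions are monotone under nondegeneracy conditions (Theorems 2 and 4), and we show that it is false without them. Theorems 1 and 3 do not depend on this part.

The complete proof of the main theorem consists of Appendices A, B, and E below.

Three ideas come from earlier work. The inequality in Lemma 1 is a form of Jackson's earliest due date rule [7], and bounding a schedule through the last job of a subset is standard in scheduling theory (see, e.g., [8]). Classifying workers by their progress, as in Appendix E, is the idea behind [4, Theorem 1]. Lowering a coding parameter at a descent, used only for the strengthening, comes from [1], [2]. No result of these papers is assumed in our proofs.

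***Notation***

We write $\mathbb N=\{0,1,\dots\}$ and $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$. Unless stated otherwise, $n$ ranges over $\{0,\dots,N-1\}$ and $l$ over $[L]$. Empty sums are zero, $0\cdot\infty=0$, and $0^0=1$.

## II. System Setting

We use the model of [2]. A master and $N$ workers compute a gradient with $L$ coordinates on $M$ samples. The CPU cycle times $\mathbf T=(T_1,\dots,T_N)$ of the workers are i.i.d. with an arbitrary distribution function $F_T$. We allow values in $[0,\infty]$, so full stragglers are included. The order statistics are $T_{(1)}\le\cdots\le T_{(N)}$.

The samples are split into $N$ equal subsets. Worker $j$ needs time $cT_j$ to compute one partial derivative on one subset, where $c\triangleq Mb/N>0$ and $b$ is the CPU cycle count used in [2].

## III. Coordinate Gradient Coding

A coordinate scheme is a vector $\mathbf s\in\mathcal S\triangleq\{0,\dots,N-1\}^L$. Every worker processes the coordinates in the order $1,\dots,L$. For coordinate $l$, each worker processes $s_l+1$ subsets, and the master waits for the fastest $N-s_l$ workers. The overall runtime is thus

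$$
\tau(\mathbf s,\mathbf T)\triangleq c\max_{l}\;T_{(N-s_l)}\sum_{i=1}^{l}(s_i+1). \tag{1}
$$

A block scheme is a vector $\mathbf x\in\mathcal X\triangleq\{(x_0,\dots,x_{N-1})\in\mathbb N^N:\sum_n x_n=L\}$, where $x_n$ is the number of coordinates that tolerate $n$ stragglers. Define

$$
\hat\tau(\mathbf x,\mathbf T)\triangleq c\max_{n}\;T_{(N-n)}A_n(\mathbf x),\qquad A_n(\mathbf x)\triangleq\sum_{i=0}^{n}(i+1)x_i. \tag{2}
$$

The two descriptions are linked by the maps $\chi:\mathcal S\to\mathcal X$ and $\sigma:\mathcal X\to\mathcal S$ of [2, (7) and (8)]:

$$
\chi_n(\mathbf s)\triangleq\big|\{l:s_l=n\}\big|,\qquad
\sigma_l(\mathbf x)\triangleq\min\Big\{i:\sum_{n=0}^{i}x_n\ge l\Big\}. \tag{3}
$$

In words, $\chi$ counts the entries of each value, and $\sigma(\mathbf x)$ lists $x_0$ zeros, then $x_1$ ones, and so on. Hence $\sigma(\mathbf x)$ is nondecreasing and $\chi(\sigma(\mathbf x))=\mathbf x$. Also, $\sigma(\chi(\mathbf s))=\mathbf s$ whenever $\mathbf s$ is nondecreasing.

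**Lemma 1 (Comparison of Runtimes).** For all $\mathbf s\in\mathcal S$ and $\mathbf T\in[0,\infty]^N$,

$$
\tau(\mathbf s,\mathbf T)\ge\hat\tau(\chi(\mathbf s),\mathbf T),
$$

with equality if $\mathbf s$ is nondecreasing. In particular, $\tau(\sigma(\mathbf x),\mathbf T)=\hat\tau(\mathbf x,\mathbf T)$ for all $\mathbf x\in\mathcal X$.

*Proof:* See Appendix A.

**Remark 1 (Scheduling Interpretation).** Given a time threshold $t$, coordinate $l$ acts as a job of length $s_l+1$ with due date $t/(cT_{(N-s_l)})$. The due dates are random, but sorting $\mathbf s$ puts them in nondecreasing order for every $\mathbf T$. The textbook proof of Jackson's rule would reach this order by repeated exchanges, and the sorted schedule would then have to be evaluated separately. Appendix A obtains the bound and the evaluation together.

## IV. Expected Overall Runtime Minimization

This section treats the first performance metric. We state the equivalence and then describe the whole set of optimal solutions.

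### A. Problem Formulation

**Problem 1 (Expected Runtime over Coordinate Schemes).**

$$
\tau^*_{\rm avg}\triangleq\min_{\mathbf s\in\mathcal S}\ \mathbb E[\tau(\mathbf s,\mathbf T)].
$$

**Problem 2 (Expected Runtime over Block Schemes).**

$$
\hat\tau^*_{\rm avg}\triangleq\min_{\mathbf x\in\mathcal X}\ \mathbb E[\hat\tau(\mathbf x,\mathbf T)].
$$

Both feasible sets are finite, so optimal solutions exist.

**Theorem 1 (Equivalence of Problems 1 and 2).** We have $\tau^*_{\rm avg}=\hat\tau^*_{\rm avg}$. The map $\chi$ sends every optimal solution of Problem 1 to an optimal solution of Problem 2, and $\sigma$ sends every optimal solution of Problem 2 to an optimal solution of Problem 1.

*Proof:* See Appendix B.

In particular, each optimal $\mathbf x^*$ has an optimal nondecreasing partner $\mathbf s^*$ with $\mathbf s^*=\sigma(\mathbf x^*)$ and $\mathbf x^*=\chi(\mathbf s^*)$. This is [2, Theorem 1], and the existence of a monotone optimal solution follows as a corollary.

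### B. Monotonicity of All Optimal Solutions

To exclude other optimal solutions, we need a strict improvement. For $t>0$, let $P(\mathbf s,t)\triangleq\Pr[\tau(\mathbf s,\mathbf T)\le t]$ be the completion probability.

**Lemma 2 (Improvement at a Descent).** Suppose that $\mathbf s\in\mathcal S$ is not nondecreasing, and let $W\triangleq\sum_l(s_l+1)$. There is $\mathbf s'\in\mathcal S$ such that $\tau(\mathbf s',\mathbf T)\le\tau(\mathbf s,\mathbf T)$ for all $\mathbf T$ and, for all $t>0$,

$$
P(\mathbf s',t)-P(\mathbf s,t)\ge\left(F_T\Big(\frac{t}{c(W-1)}\Big)-F_T\Big(\frac{t}{cW}\Big)\right)^{N}. \tag{4}
$$

*Proof:* See Appendix C.

**Theorem 2 (Optimal Solutions of Problem 1).** If $0<\tau^*_{\rm avg}<\infty$, then every optimal solution of Problem 1 is nondecreasing. Consequently, $\chi$ and $\sigma$ are mutually inverse bijections between the sets of optimal solutions of Problems 1 and 2.

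*Proof:* See Appendix D.

The hypothesis excludes only cases in which every $\mathbf s$ is optimal. Indeed, $\tau^*_{\rm avg}=\infty$ means that all expected runtimes are infinite, and $\tau^*_{\rm avg}=0$ forces $T_1=0$ almost surely.

## V. Completion Probability Maximization

This section treats the second performance metric in the same order, for a fixed threshold $t>0$.

### A. Problem Formulation

**Problem 3 (Completion Probability over Coordinate Schemes).**

$$
P^*(t)\triangleq\max_{\mathbf s\in\mathcal S}\ P(\mathbf s,t).
$$

**Problem 4 (Completion Probability over Block Schemes).**

$$
\hat P^*(t)\triangleq\max_{\mathbf x\in\mathcal X}\ \hat P(\mathbf x,t),
$$

where, as in [2], the objective is the explicit sum

$$
\hat P(\mathbf x,t)\triangleq\sum_{\mathbf k\in\hat{\mathcal K}(N)}\binom{N}{k_0,\dots,k_{N-1}}\prod_{n=0}^{N-1}(q_n-q_{n+1})^{k_n} \tag{5}
$$

over the set

$$
\hat{\mathcal K}(N)\triangleq\Big\{\mathbf k\in\mathbb N^N:\ \sum_{i=0}^{N-1}k_i=N,\ \ \sum_{i=0}^{n-1}k_i\le n\ \text{ for all } n\in[N]\Big\}.
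$$

Here $q_n\triangleq F_T\big(t/(cA_n(\mathbf x))\big)$ for $n<N$, read as $1$ when $A_n(\mathbf x)=0$, and $q_N\triangleq0$.

**Theorem 3 (Equivalence of Problems 3 and 4).** We have $P^*(t)=\hat P^*(t)$. The map $\chi$ sends every optimal solution of Problem 3 to an optimal solution of Problem 4, and $\sigma$ sends every optimal solution of Problem 4 to an optimal solution of Problem 3.

*Proof:* See Appendix E.

Again, each optimal $\mathbf x^*$ has an optimal nondecreasing partner $\mathbf s^*$ with $\mathbf s^*=\sigma(\mathbf x^*)$ and $\mathbf x^*=\chi(\mathbf s^*)$. This is [2, Theorem 6], for every distribution and every threshold.

### B. Monotonicity of All Optimal Solutions

We say that $F_T$ *has no gaps* if $F_T(v)>F_T(u)$ whenever $v>u$ and $0<F_T(u)<1$. Shifted-exponential distributions and uniform distributions on an interval have this property.

**Theorem 4 (Optimal Solutions of Problem 3).** If $F_T$ has no gaps and $0<P^*(t)<1$, then every optimal solution of Problem 3 is nondecreasing. Consequently, $\chi$ and $\sigma$ are mutually inverse bijections between the sets of optimal solutions of Problems 3 and 4.

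*Proof:* See Appendix F.

**Remark 2 (Need for the Hypotheses).** If $P^*(t)=0$, every $\mathbf s$ is optimal. The same holds, with $P^*(t)=1$, if $T_1$ is bounded and $t$ is large. For a distribution with a gap, take $N=L=2$, $c=1$, $t=3$, and $T_1$ uniform on $[0.8,1]\cup[4,4.2]$. Then (1) gives the following values.

| $\mathbf s$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\tau(\mathbf s,\mathbf T)$ | $2T_{(2)}$ | $\max\{T_{(2)},3T_{(1)}\}$ | $3T_{(2)}$ | $4T_{(1)}$ |
| $P(\mathbf s,3)$ | $1/4$ | $1/4$ | $1/4$ | $0$ |

The decreasing vector $(1,0)$ is optimal. For an arbitrary distribution, the monotonicity in [2, Lemma 4] and the relation $\mathbf s^*=\sigma(\mathbf x^*)$ in [2, Theorem 6] must therefore refer to a suitably chosen optimal $\mathbf s^*$. Theorem 3 provides one.

## VI. Conclusion

We derived the equivalence of coordinate and block coordinate gradient coding, for both performance metrics, from one interchange of maxima. Lemma 1 holds for each realization of the cycle times. Block schemes therefore remain optimal among coordinate schemes for dependent or nonidentical workers, and for any criterion that is monotone in the runtime. For i.i.d. workers, one further estimate showed that they are the only optimal schemes under the stated nondegeneracy conditions.

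## Appendix A: Proof of Lemma 1

Let $m_n$ be the last index $l$ with $s_l\le n$, and let $m_n=0$ if there is none. Then

$$
\begin{aligned}
\tau(\mathbf s,\mathbf T)
&\overset{(a)}{=}c\max_{(l,n):\,s_l\le n}T_{(N-n)}\sum_{i=1}^{l}(s_i+1)\\
&\overset{(b)}{=}c\max_{n}\;T_{(N-n)}\sum_{i=1}^{m_n}(s_i+1)\\
&\overset{(c)}{\ge}c\max_{n}\;T_{(N-n)}\sum_{i:\,s_i\le n}(s_i+1)
=\hat\tau(\chi(\mathbf s),\mathbf T).
\end{aligned}\tag{6}
$$

Here, (a) holds because for fixed $l$ the best choice of $n$ is $s_l$. Step (b) holds because for fixed $n$ the best choice of $l$ is $m_n$, and an $n$ with $m_n=0$ contributes zero. Step (c) holds because $\{i:s_i\le n\}\subseteq[m_n]$. If $\mathbf s$ is nondecreasing, these two sets coincide, so (c) is an equality. ∎

## Appendix B: Proof of Theorem 1

Let $\mathbf s^*$ and $\mathbf x^*$ be any optimal solutions of Problems 1 and 2. Then

$$
\hat\tau^*_{\rm avg}\le\mathbb E[\hat\tau(\chi(\mathbf s^*),\mathbf T)]\overset{(a)}{\le}\tau^*_{\rm avg}\le\mathbb E[\tau(\sigma(\mathbf x^*),\mathbf T)]\overset{(b)}{=}\hat\tau^*_{\rm avg}, \tag{7}
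$$

where (a) and (b) come from the inequality and the equality in Lemma 1. Hence all terms in (7) are equal, which gives the three assertions. ∎

## Appendix C: Proof of Lemma 2

Choose $l$ with $s_l>s_{l+1}$, and obtain $\mathbf s'$ by lowering $s_l$ by one. The set $\{i:s_i\le n\}$ changes only for $n=s_l-1$, where it gains $l$ but already contains $l+1$. Thus no $m_n$ changes, and the second line of (6) gives $\tau(\mathbf s',\mathbf T)\le\tau(\mathbf s,\mathbf T)$.

Next, (1) gives

$$
cWT_{(1)}\le\tau(\mathbf s,\mathbf T)\le cWT_{(N)}, \tag{8}
$$

and the same bounds hold for $\mathbf s'$ with $W-1$ in place of $W$. So $\tau(\mathbf s',\mathbf T)\le t<\tau(\mathbf s,\mathbf T)$ whenever all $N$ cycle times lie in the interval

$$
J_t\triangleq\Big(\frac{t}{cW},\ \frac{t}{c(W-1)}\Big].
$$

By independence, the probability of this event is the right-hand side of (4). ∎

## Appendix D: Proof of Theorem 2

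If $\Pr[T_1=\infty]>0$, then all cycle times are infinite with positive probability, and $\tau^*_{\rm avg}=\infty$. If $T_1=0$ almost surely, then $\tau^*_{\rm avg}=0$. The hypothesis therefore implies $\Pr[0<T_1<\infty]>0$.

Suppose that an optimal $\mathbf s$ is not nondecreasing, and take $\mathbf s'$ from Lemma 2. The intervals $J_t$ with rational $t>0$ cover $(0,\infty)$, so the right-hand side of (4) is positive for some $t$. Thus $\tau(\mathbf s',\mathbf T)\le\tau(\mathbf s,\mathbf T)$ always, with strict inequality on an event of positive probability. Since $\mathbb E[\tau(\mathbf s,\mathbf T)]$ is finite, $\mathbf s'$ has a strictly smaller expected runtime, a contradiction.

The claim about bijections follows from Theorem 1 and the identities after (3). ∎

## Appendix E: Proof of Theorem 3

It suffices to show that

$$
\hat P(\mathbf x,t)=\Pr[\hat\tau(\mathbf x,\mathbf T)\le t]. \tag{9}
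$$

Indeed, for any optimal $\mathbf s^*$ and $\mathbf x^*$, Lemma 1 and (9) give

$$
\hat P^*(t)\ge\hat P(\chi(\mathbf s^*),t)\ge P^*(t)\ge P(\sigma(\mathbf x^*),t)=\hat P^*(t),
$$

so all these terms are equal.

Say that worker $j$ *clears* block $n$ if $cA_n(\mathbf x)T_j\le t$. This event has probability $q_n$ and shrinks as $n$ grows. Hence the last block that a worker clears is $n$ with probability $q_n-q_{n+1}$. Let $K_n$ count the workers whose last cleared block is $n$. By independence, the summand in (5) is the multinomial probability $\Pr[\mathbf K=\mathbf k]$.

By (2), $\hat\tau(\mathbf x,\mathbf T)\le t$ holds exactly when, for each $n$, at most $n$ workers fail to clear block $n$. For $n=0$, this says $\sum_iK_i=N$. Given that, the condition for $n\ge1$ says $K_0+\cdots+K_{n-1}\le n$, and this inequality is automatic for $n=N$. The event in (9) is therefore $\{\mathbf K\in\hat{\mathcal K}(N)\}$, whose probability is (5). ∎

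## Appendix F: Proof of Theorem 4

Suppose that an optimal $\mathbf s$ is not nondecreasing, and take $W$ and $\mathbf s'$ from Lemma 2. By (8), $F_T(t/(cW))=0$ would give $P(\mathbf s,t)=0$, and $F_T(t/(cW))=1$ would give $P(\mathbf s,t)=1$. Hence $0<F_T(t/(cW))<1$. Since $F_T$ has no gaps, (4) yields $P(\mathbf s',t)>P(\mathbf s,t)$, a contradiction.

The claim about bijections follows from Theorem 3 and the identities after (3). ∎
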